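# A Sharp Rate for Federated Averaging under the Heterogeneity-Driven Pseudo-Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Chen and Ji (2024) analyzed federated averaging (FedAvg) on non-convex objectives using a global Lipschitz constant $L_g$ and a heterogeneity-driven pseudo-Lipschitz constant $L_h$, which can be much smaller. Their bound keeps $L_g$ in its dominant terms and needs a local learning rate of order $1/(IL_g)$, where $I$ is the number of local updates. It therefore never improves on mini-batch SGD. Under the same assumptions, we allow learning rates of order $\min\{1/L_g,1/(IL_h)\}$. We also show that returning an average of consecutive iterates replaces $L_g$ by $L_h$ in the dominant noise term. After $R$ rounds, $L_g$ remains only in a term of order $1/(IR)$. No convexity, weak convexity or Lipschitz Hessian is assumed. When the gradient divergence exceeds an explicit threshold, a lower bound covering all constant local and global learning rates matches our rate up to absolute constants.

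## 1. Introduction

Federated learning trains one model on data held by $N$ workers. The problem is

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^NF_i(x),$$

where $F_i$ is the objective of worker $i$. In each of the $R$ rounds of FedAvg (McMahan et al., 2017), every worker takes $I$ stochastic gradient steps with learning rate $\gamma$. The server then aggregates the results with learning rate $\eta$.

Wang et al. (2024) split the usual local Lipschitz constant $\tilde L$ into two constants. One is the Lipschitz constant $L_g$ of $\nabla f$. The other, $L_h$, measures how far the average of the local gradients is from the gradient at the averaged model. Their estimates for neural networks put $L_h$ roughly one to two orders of magnitude below $L_g$.

Let $\mathcal F$ be the initial gap, $\sigma^2$ the gradient variance and $\zeta$ the gradient divergence. For $\gamma\eta\le\frac1{2IL_g}$ and $\gamma$ at most a constant times $\frac1{I(L_g+L_h)}$, their main result (Theorem 4.3) is

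$$\min_r\mathbb E\|\nabla f(\bar x^r)\|^2\lesssim\frac{\mathcal F}{\gamma\eta IR}+\frac{\gamma\eta L_g\sigma^2}{N}+\gamma^2\Big(\frac{L_g^2}{N}+L_h^2\Big)I\sigma^2+\gamma^2L_h^2I^2\zeta^2. \tag{1}$$

**The tuned bound does not benefit from a small $L_h$.** Optimizing (1) over the permitted learning rates gives

$$\sqrt{\frac{L_g\mathcal F\sigma^2}{NIR}}+\frac{L_g\mathcal F}{R}, \tag{2}$$

even if $L_h=0$. This is the rate of mini-batch SGD. Wang et al. go below it only for quadratic objectives.

**The constant $L_h$ also constrains the global objective.** We show that $\nabla f$ preserves midpoints up to an error governed by $L_h$. Since $f$ is bounded below, this makes it weakly convex up to a small additive error, so local models stay together over long rounds. It also lets iterate averaging remove noise almost as it does for a quadratic.

**Contribution of this paper.** All of the following use only the assumptions behind (1).

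1. With an averaged output, and for $L_h\le L_g$, FedAvg attains
$$\sqrt{\frac{L_h\mathcal F\sigma^2}{NIR}}+\frac{\sigma^2}{NIR}+\frac{L_g\mathcal F}{IR}+\frac{L_h\mathcal F\log(eR)}{R}+\Big(\frac{L_h\mathcal F\sqrt{\zeta^2+\sigma^2/I}}{R}\Big)^{2/3}.$$
Corollary 4.2 gives a slightly sharper form that is never worse than (2).
2. For the unaveraged server models, we obtain the term $L_g\mathcal F/(IR)$ in place of $L_g\mathcal F/R$, at a logarithmic cost in the $L_h$ terms (Theorem 4.3).
3. The rate of Corollary 4.2, including its logarithms, is tight for FedAvg when $L_h\le L_g$ and $\zeta^2\ge\sigma^2/I+L_h\mathcal F/R$ (Theorem 4.4).

## 2. Related Work

The standard non-convex analyses of FedAvg (Karimireddy et al., 2020; Koloskova et al., 2020) use learning rates of order at most $1/(I\tilde L)$. Apart from Wang et al. (2024), the closest work is by Luo et al. (2025). For $\rho_w$-weakly convex objectives they obtain

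$$\sqrt{\frac{\tilde L\mathcal F\sigma^2}{NIR}}+\Big(\frac{\tilde L}{I}+\rho_w\Big)\frac{\mathcal F}{R}+\Big(\frac{\tilde L\mathcal F\sqrt{\zeta^2+\sigma^2/I}}{R}\Big)^{2/3}. \tag{3}$$

They bound the gradient divergence only in mean square over workers, which is weaker than our Assumption 3.2. They also give a separate result under Hessian similarity and a Lipschitz Hessian. In our setting $\rho_w$ can be of order $L_g$, and then (3) does not improve on (2).

Patel et al. (2026) give nearly tight rates for convex local SGD under second-order heterogeneity. Tovmasyan et al. (2026) give sharp rates for SCAFFOLD, which uses control variates. The benefit of quadratic or nearly quadratic structure in the convex case was shown by Woodworth et al. (2020) and Sadchikov et al. (2024). Glasgow et al. (2022) prove lower bounds for convex FedAvg.

Iterate averaging is classical (Polyak & Juditsky, 1992). It has been used to make non-convex gradients small by Fang et al. (2019) and Cutkosky et al. (2023), and its limits are studied by Drori & Shamir (2020). Allen-Zhu (2018) obtains a noise term governed by weak convexity, using a recursively regularized method.

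## 3. Preliminaries

Throughout, $N\ge2$, $I\ge2$ and $T=IR$. Round $r$ starts from $x_i^{r,0}=\bar x^r$ and computes

$$x_i^{r,k+1}=x_i^{r,k}-\gamma g_i(x_i^{r,k}),\qquad \hat x^{r,k}:=\frac1N\sum_ix_i^{r,k},\qquad \bar x^{r+1}=\bar x^r+\eta(\hat x^{r,I}-\bar x^r).$$

We call $\bar x^r$ the server model and $\hat x^{r,k}$ the virtual averaged model. When $\eta=1$ we write $\hat x^t=\hat x^{r,k}$ for $t=rI+k$. The point $\bar x^0$ is deterministic, and $f(\bar x^0)-f^*\le\mathcal F$, where $f^*=\inf f$. The assumptions are those of Wang et al. (2024).

**Assumption 3.1 (Variance).** Given the past, the stochastic gradients are independent across workers, are unbiased for $\nabla F_i$, and have variance at most $\sigma^2$.

**Assumption 3.2 (Gradient Divergence).** $\|\nabla F_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

**Assumption 3.3 (Global Lipschitz Gradient).** $\nabla f$ is $L_g$-Lipschitz.

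**Assumption 3.4 (Pseudo-Lipschitz Condition).** For all $x_1,\dots,x_N$ with mean $\bar x$,

$$\Big\|\frac1N\sum_i\nabla F_i(x_i)-\nabla f(\bar x)\Big\|^2\le\frac{L_h^2}{N}\sum_i\|x_i-\bar x\|^2.$$

We use the notation

$$L=\min\{L_g,L_h\},\qquad\bar\zeta^2=\zeta^2+\frac{\sigma^2}{I},\qquad\rho_n=\min\{L_g,\,L_h\log(en)\}.$$

The symbols $\lesssim$ and $C$ hide absolute constants, $c>0$ is a sufficiently small absolute constant, and $1/0=\infty$.

**Window averages.** A *window average* of a sequence $(x_t)$ is a point $\frac1m\sum_{j=0}^{m-1}x_{t-j}$. For a sequence $x_0,\dots,x_{n-1}$ with step size $h$, we choose the window as follows. The length $m$ is the largest power of two not exceeding $\max\{1,\min\{n/2,\,1/(14hL)\}\}$. The position $t$ is uniform on $\{m-1,\dots,n-1\}$, independently of the run. This gives two outputs:

- $\hat z$ uses the virtual models, with $\eta=1$ and $(n,h)=(T,\gamma)$.
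- $\bar z$ uses the server models, with $(n,h)=(R,\gamma\eta I)$.

The FedAvg iterations are unchanged. The window can be drawn in advance, so forming $\hat z$ costs each worker one extra vector in its last message.

## 4. Main Results

All proofs are in Appendix A.

**Theorem 4.1 (General Non-convex Objective Functions).** *Let Assumptions 3.1–3.4 hold.*

*(a) If $\eta=1$ and $\gamma\le c\min\{\frac1{L_g},\frac1{IL_h}\}$, then*

$$\mathbb E\|\nabla f(\hat z)\|^2\lesssim\frac{\mathcal F}{\gamma IR}+\frac{\gamma L\sigma^2}{N}+\frac{\sigma^2}{NIR}+e^{30\gamma I\rho_R}\,\gamma^2L_h^2I^2\bar\zeta^2.$$

*(b) If $\gamma\le\frac1{4IL_g}$ and $\gamma\eta\le\frac1{2IL_g}$, then*

$$\mathbb E\|\nabla f(\bar z)\|^2\lesssim\frac{\mathcal F}{\gamma\eta IR}+\frac{\gamma\eta L\sigma^2}{N}+\frac{\sigma^2}{NIR}+\frac{\gamma^2L_g^2I\sigma^2}{N}+\gamma^2L_h^2I^2\bar\zeta^2.$$

**Comparison with (1).** In part (a), the learning rate can be larger by a factor of order $\min\{I,L_g/L_h\}$, and the exponential factor is bounded whenever $\gamma IL_h\log(eR)\lesssim1$. Part (b) covers every pair of learning rates allowed in (1). In both parts the main noise term carries $L$ instead of $L_g$.

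To state the tuned rate, define

$$\mathcal D=\Big(\frac{L_h\mathcal F\bar\zeta}{R}\Big)^{2/3},\qquad p=\frac{\rho_R\mathcal F}{R\mathcal D},\qquad\mathcal H=\frac{p}{\log(1+p)}\,\mathcal D,$$

with $\mathcal H=0$ if $\mathcal D=0$. Since $\frac p{1+p}\le\log(1+p)\le p$,

$$\mathcal D\le\mathcal H\le(1+p)\mathcal D=\mathcal D+\rho_R\mathcal F/R. \tag{4}$$

**Corollary 4.2.** *With suitable learning rates, one of the outputs $z\in\{\hat z,\bar z,\bar x^0\}$ satisfies $\mathbb E\|\nabla f(z)\|^2\lesssim\min\{L_g\mathcal F,\mathcal E\}$, where*

$$\mathcal E=\sqrt{\frac{L\mathcal F\sigma^2}{NIR}}+\frac{\sigma^2}{NIR}+\frac{L_g\mathcal F}{IR}+\min\Big\{\frac{L_g\mathcal F}{R},\ \frac{L_h\mathcal F}{R}+\mathcal H\Big\}.$$

*The choices depend only on $N,I,R,\mathcal F,L_g,L_h,\sigma,\zeta$.*

This bound is always at most a constant times (2). The dominant term for large $R$ is smaller by the factor $\sqrt{L_g/L}$.

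**Analysis for the server models.** Long rounds remain useful without output averaging.

**Theorem 4.3 (Server Models).** *Let Assumptions 3.1–3.4 hold. If $\eta=1$ and $\gamma\le c\min\{\frac1{L_g},\frac1{I(L_h+\rho_T)}\}$, then*

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(\bar x^r)\|^2\lesssim\frac{\mathcal F}{\gamma IR}+\frac{\gamma L_g\sigma^2}{N}+\log(e+\gamma IL_g)\,\gamma^2L_h^2I^2\bar\zeta^2.$$

The constant $L_g$ in the second term is necessary here. If $F_i(x)=L_gx^2/2$ and the noise is additive with variance $\sigma^2$, then $\mathbb Ef'(\bar x^r)^2$ tends to $\gamma L_g\sigma^2/(N(2-\gamma L_g))$.

**Theorem 4.4 (Matching Lower Bound).** *Let $0<L_h\le L_g$ and $\zeta^2\ge\sigma^2/I+L_h\mathcal F/R$. Fix any $\gamma,\eta>0$. Fix any rule, possibly randomized, that returns a window average $z$ of the server models or, when $\eta=1$, of the virtual models. The window may have any length and position. Then some problem satisfying Assumptions 3.1–3.4, with initial gap at most $\mathcal F$, has*

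$$\mathbb E\|\nabla f(z)\|^2\gtrsim\min\{L_g\mathcal F,\mathcal E\}.$$

The proof shows that the two noise terms of $\mathcal E$, capped at $L_g\mathcal F$, are necessary for every algorithm that uses $NIR$ stochastic gradients.

## 5. Discussions

### 5.1 Properties of $L_h$

Write $B_x(u)=f(x+u)-f(x)-\langle\nabla f(x),u\rangle$. The next two propositions use only Assumptions 3.3 and 3.4.

**Proposition 5.1.** *For all $x,y,u$,*

$$\Big\|\frac{\nabla f(x)+\nabla f(y)}2-\nabla f\Big(\frac{x+y}2\Big)\Big\|\le L\|x-y\|, \tag{5}$$

$$|\langle\nabla B_x(u),u\rangle-2B_x(u)|\le2L\|u\|^2. \tag{6}$$

Inequality (5) places $\nabla f$ in the class of Zygmund (1945). The curvature of $f$ can change by only $O(L)$ when the length scale doubles. Strong negative curvature must therefore persist over many scales, which requires a large drop in $f$.

**Proposition 5.2.** *For all $x,u$ and all $n\ge1$,*

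$$B_x(u)\ge-\rho_n\|u\|^2-\frac{f(x)-f^*}{n}.$$

**The logarithm affects the true rate.** Let $\sigma=0$, $\zeta^2=L_h\mathcal F/R$ and $\log(eR)\le L_g/L_h\le I$. For large $R$, Corollary 4.2 and Theorem 4.4 show that the worst-case error of tuned FedAvg is

$$\Theta\Big(\frac{L_h\mathcal F}{R}\cdot\frac{\log R}{\log\log R}\Big).$$

The logarithms disappear once $\bar\zeta^2\ge L_h\mathcal F\log^3(eR)/R$, because then $L_h\mathcal F/R+\mathcal H\lesssim\mathcal D$.

### 5.2 Weakly Convex and Quadratic Objective Functions

**Proposition 5.3.** *Let Assumptions 3.1–3.4 hold, and let $f+\frac{\rho_w}2\|\cdot\|^2$ be convex, with $0\le\rho_w\le L_g$. Then Corollary 4.2 holds with $L_h\mathcal F/R+\mathcal H$ replaced by $\rho_w\mathcal F/R+\mathcal D$.*

One can always take $L_g,L_h\le\tilde L$. Under Assumption 3.2, this proposition therefore sharpens (3) in each place where $\tilde L$ appears.

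For quadratics with a common Hessian we have $L_h=0$, and Theorem 4.3 gives $\mathcal F/(\gamma IR)+\gamma L_g\sigma^2/N$ for every $\gamma\le c/L_g$. Wang et al. (2024, Theorem 5.5) proved this for virtual models and left the version for server models open.

## 6. Conclusion

The pseudo-Lipschitz constant controls the useful length of a round and, after output averaging, the cost of gradient noise. This gives the exact worst-case rate of FedAvg in the regime of Theorem 4.4. We do not claim tightness of the local-update terms for smaller $\zeta$, or of the logarithms in Theorem 4.3. Partial participation and time-varying learning rates are not covered.

## Appendix A. Proofs

### A.1 Technical Novelty

The main new steps are Proposition 5.2, the induction over window lengths in Lemma A.4, and the multi-scale instance in Section A.10. Three other steps adapt known ideas. Lemma A.3 follows the Moreau envelope argument of Davis & Drusvyatskiy (2019). Lemma A.5 is a discrete, inexact version of the smoothing estimate for convex gradient flows (Brezis, 1973). The use of flat and steep quadratics to exclude learning rates follows Woodworth et al. (2020) and Glasgow et al. (2022).

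### A.2 Proof of Propositions 5.1 and 5.2

Apply Assumption 3.4 to the $N$ cyclic shifts of $(x_1,\dots,x_N)$ and average. The triangle inequality gives

$$\Big\|\frac1N\sum_i\nabla f(x_i)-\nabla f(\bar x)\Big\|\le L_h\Big(\frac1N\sum_i\|x_i-\bar x\|^2\Big)^{1/2}.$$

Place $\lfloor N/2\rfloor$ points at each of $x$ and $y$, and any remaining point at the midpoint. With $q=2\lfloor N/2\rfloor/N\ge2/3$, the left side of (5) is at most $L_h\|x-y\|/(2\sqrt q)$. It is also at most $L_g\|x-y\|/2$. This proves (5).

Let $\varphi(t)=\langle\nabla B_x(tu),u\rangle$, so that $B_x(u)=\int_0^1\varphi$. Let $S_j$ be the trapezoid sum of $\varphi$ with $2^j$ equal intervals. By (5), $|S_{j+1}-S_j|\le2^{-j-1}L\|u\|^2$. Summing over $j\ge0$ and using $S_0=\varphi(1)/2$ proves (6).

By (6), the derivative of $t\mapsto B_x(tu)/t^2$ is at most $2L\|u\|^2/t$ in absolute value. With $w=\sqrt n\,u$, this gives

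$$B_x(u)\ge B_x(w)/n-L\|u\|^2\log n.$$

Next, $B_x(w)+B_x(-w)\ge-2(f(x)-f^*)$. Also, by (5),

$$|B_x(w)-B_x(-w)|=\Big|\int_0^1\langle\nabla f(x+tw)+\nabla f(x-tw)-2\nabla f(x),w\rangle\,dt\Big|\le2L\|w\|^2.$$

Hence $B_x(w)\ge-(f(x)-f^*)-L\|w\|^2$, and so $B_x(u)\ge-L\log(en)\|u\|^2-(f(x)-f^*)/n$. Together with $B_x(u)\ge-L_g\|u\|^2/2$, this proves Proposition 5.2. ∎

### A.3 Additional Lemmas

In the upper bounds we normalize $f^*=0$ and put $\tau=\gamma I$ and $G(x)=x-\gamma\nabla f(x)$. All second moments below are finite, since the gradients grow at most linearly.

Call a pair $(\rho,\delta)$ *admissible* if $L\le\rho\le L_g$, $\delta\ge0$, and

$$B_x(u)\ge-\rho\|u\|^2-\delta f(x)\quad\text{for all }x,u.$$

The pairs $(\rho_n,1/n)$ and $(L_g,0)$ are admissible.

The virtual models satisfy

$$\hat x^{r,k+1}=G(\hat x^{r,k})-\gamma b^{r,k}-\gamma\xi^{r,k},\qquad b^{r,k}=\frac1N\sum_i\nabla F_i(x_i^{r,k})-\nabla f(\hat x^{r,k}).$$

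Here $b^{r,k}$ is determined by the past, and the $\xi^{r,k}$ are martingale differences with conditional second moment at most $\sigma^2/N$. When $\eta=1$ we also index them by $t$.

**Lemma A.1 (One Step).** *Let $\gamma\le1/(4L_g)$ and let $(\rho,\delta)$ be admissible. Then*

$$B_x(u)\ge\tfrac\gamma2\|\nabla B_x(u)\|^2-2\rho\|u\|^2-\delta f(x), \tag{7}$$

$$\|G(x+u)-G(x)\|^2\le(1+10\gamma\rho)\|u\|^2+4\gamma\delta f(x). \tag{8}$$

**Lemma A.2 (Model Divergence).** *Under the same conditions, for any $\eta$ and any $k<I$,*

$$\mathbb E\|b^{r,k}\|^2\lesssim e^{10\tau\rho}L_h^2\Big(\tau^2\bar\zeta^2+\gamma\delta\sum_{j<I}\mathbb Ef(\hat x^{r,j})\Big).$$

**Lemma A.3 (Function Values).** *Let $\eta=1$, $\gamma\le1/(32L_g)$ and $\tau L_h\le1/30$. With $\beta^2=\frac1T\sum_{t<T}\mathbb E\|b^t\|^2$,*

$$\frac1T\sum_{t<T}\mathbb Ef(\hat x^t)\lesssim\mathcal F+\tau R\beta^2+R^2\gamma\sigma^2.$$

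**Lemma A.4 (Window Averaging).** *Let $x_{t+1}=x_t-h(\nabla f(x_t)+b_t+\xi_t)$ for $0\le t<n$, where $h\le1/(2L_g)$ and $x_0$ is deterministic with $f(x_0)\le\mathcal F$. Suppose that $\mathbb E\xi_t=0$, $\mathbb E\|\xi_t\|^2\le s^2$, and $\mathbb E\langle\xi_t,\xi_{t'}\rangle=0$ for $t\ne t'$. Then the window average $z$ of Section 3 satisfies*

$$\mathbb E\|\nabla f(z)\|^2\lesssim\frac{\mathcal F}{hn}+\Big(hL+\frac1n\Big)s^2+\frac1n\sum_{t=0}^{n-1}\mathbb E\|b_t\|^2.$$

**Lemma A.5 (Smoothing by Gradient Steps).** *Under the conditions of Lemma A.1, let $n\ge2$, $\theta=\gamma n$ and $\theta\rho\le1/10$. For all $y,w$,*

$$\|\nabla f(G^n(y))\|^2\le\Big(1+C\theta\rho+\frac Cn\Big)\|\nabla f(w)\|^2+\frac{C\|y-w\|^2}{\theta^2}+\frac{Cn\delta}{\gamma}\big(f(y)+f(w)\big).$$

### A.4 Proof of Lemmas A.1–A.3

**Lemma A.1.** Write $B=B_x$ and $u^+=G(x+u)-G(x)=u-\gamma\nabla B(u)$. The function $B$ is $L_g$-smooth and $\nabla B(0)=0$. Hence $\|u^+\|^2\le2\|u\|^2$ and $B(u)\ge B(u^+)+\frac\gamma2\|\nabla B(u)\|^2$. Admissibility applied to $B(u^+)$ gives (7). By (6),

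$$\|u^+\|^2\le(1+4\gamma L)\|u\|^2-2\gamma B(u)-2\gamma\big(B(u)-\tfrac\gamma2\|\nabla B(u)\|^2\big).$$

Bounding the last two terms by admissibility and (7) gives (8). ∎

**Lemma A.2.** Let $x,y,b$ be determined by the past, let $\xi$ be conditionally centered, and let $n\ge1$. Young's inequality and (8) give

$$\begin{aligned}\mathbb E\|G(x)-\gamma b-\gamma\xi-G(y)\|^2\le{}&(1+\tfrac1n)(1+10\gamma\rho)\,\mathbb E\|x-y\|^2+8\gamma\delta\,\mathbb Ef(y)\\&+2n\gamma^2\mathbb E\|b\|^2+\gamma^2\mathbb E\|\xi\|^2.\end{aligned} \tag{9}$$

Put $\Xi_k=\frac1N\sum_i\mathbb E\|x_i^{r,k}-\hat x^{r,k}\|^2$. The mean minimizes the mean squared distance, so $\Xi_{k+1}\le\frac1N\sum_i\mathbb E\|x_i^{r,k+1}-G(\hat x^{r,k})\|^2$. Apply (9) with $n=I$ and $b=(\nabla F_i-\nabla f)(x_i^{r,k})$:

$$\Xi_{k+1}\le(1+\tfrac1I)(1+10\gamma\rho)\Xi_k+8\gamma\delta\,\mathbb Ef(\hat x^{r,k})+2I\gamma^2\zeta^2+\gamma^2\sigma^2.$$

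Unroll this from $\Xi_0=0$, and use $\mathbb E\|b^{r,k}\|^2\le L_h^2\Xi_k$. ∎

**Lemma A.3.** Take $\delta=1/(4R^2)$ and $\rho=\rho_{4R^2}\le3\rho_R$. Let $\lambda=4\rho+1/(16\tau)$. The hypotheses give

$$\gamma(L_g+\lambda)\le\tfrac14,\qquad\tfrac1{16}\le\gamma\lambda T\le R^2.$$

Define $M(x)=\min_y\{f(y)+\frac\lambda2\|y-x\|^2\}$, so $0\le M\le f$. Testing $y=x-\nabla f(x)/(L_g+\lambda)$ shows that $f(x)-M(x)\ge2\gamma\|\nabla f(x)\|^2$.

Condition on the past at time $t$. Let $x=\hat x^t$, let $y$ attain $M(x)$, and put $d=x-y$. Using the same $y$ at time $t+1$ gives

$$\mathbb E_tM(\hat x^{t+1})\le M(x)-\gamma\lambda\langle\nabla f(x)+b^t,d\rangle+\gamma^2\lambda\big(\|\nabla f(x)\|^2+\|b^t\|^2+\sigma^2\big).$$

Admissibility and Young's inequality give

$$\langle\nabla f(x),d\rangle\ge(1-\delta)f(x)-M(x)+\tfrac\lambda4\|d\|^2,\qquad\langle b^t,d\rangle\ge-\tfrac\lambda4\|d\|^2-\tfrac1\lambda\|b^t\|^2.$$

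Since $\delta\le1/4$, we obtain

$$\mathbb E_tM(\hat x^{t+1})\le(1+\gamma\lambda\delta)M(x)-\frac{\gamma\lambda}4\big(f(x)-M(x)\big)+2\gamma\|b^t\|^2+\gamma^2\lambda\sigma^2.$$

Let $Q=\mathcal F+2\tau R\beta^2+R^2\gamma\sigma^2$. Dropping the negative term and using $\gamma\lambda\delta T\le1$ gives $\mathbb EM(\hat x^t)\le eQ$. Summing the recursion then gives $\frac{\gamma\lambda}4\sum_{t<T}\mathbb E(f-M)(\hat x^t)\le(1+e)Q$. The claim follows because $\gamma\lambda T\ge1/16$. ∎

### A.5 Proof of Lemma A.4

Write $m=2^K$. If $K\ge1$, then $hLm\le1/14$. Put

$$Q^2=\frac{2\mathcal F}{h}+\sum_{t=0}^{n-1}\mathbb E\|b_t\|^2+\frac{ns^2}{m}.$$

**Extension to negative times.** Let $y$ minimize $f(y)+\|y-x_0\|^2/(2hm)$. Then

$$f(y)\le\mathcal F,\qquad\|y-x_0\|^2\le2hm\mathcal F,\qquad\|\nabla f(y)\|^2=\frac{\|y-x_0\|^2}{(hm)^2}\le\frac{2\mathcal F}{hm}.$$

For $t<0$ set $x_t=y$ and $b_t=-\nabla f(y)$. Set $\xi_{-1}=(y-x_0)/h$, and $\xi_t=0$ for $t<-1$. With $g_t=\nabla f(x_t)$ and $v_t=g_t+b_t+\xi_t$, the recursion $x_{t+1}=x_t-hv_t$ now holds for all integers $t<n$. Moreover $v_t=0$ for $t<-1$.

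For any sequence $a$, define

$$a^{(k)}_t=2^{-k}\sum_{j=0}^{2^k-1}a_{t-j},\qquad\|a\|_*^2=\sum_{t=-1}^{n-1}\mathbb E\|a_t\|^2.$$

For $k\le K$, Jensen's inequality and orthogonality give, respectively,

$$\|b^{(k)}\|_*^2\le\sum_{t=-m}^{n-1}\mathbb E\|b_t\|^2\le Q^2,\qquad\|\xi^{(k)}\|_*^2\le2^{-k}\big(\|\xi_{-1}\|^2+ns^2\big)\le\frac m{2^k}Q^2.$$

**Descent at scale $k$.** Let $J^k_t=g^{(k)}_t-\nabla f(x_t^{(k)})$. Then

$$x^{(k)}_{t+1}=x^{(k)}_t-hv^{(k)}_t,\qquad v^{(k)}-\nabla f(x^{(k)})=J^k+b^{(k)}+\xi^{(k)}.$$

Since $hL_g\le1/2$, for all $x$ and $v$ we have

$$f(x-hv)\le f(x)-\tfrac h2\|\nabla f(x)\|^2-\tfrac h4\|v\|^2+\tfrac h2\|v-\nabla f(x)\|^2.$$

Sum this along $x^{(k)}$, starting from $x^{(k)}_{-1}=y$, and take square roots:

$$\max\Big\{\|\nabla f(x^{(k)})\|_*,\ \frac{\|v^{(k)}\|_*}{\sqrt2}\Big\}\le\|J^k\|_*+3\sqrt{\frac m{2^k}}\,Q. \tag{10}$$

**Induction over scales.** The point $x_t^{(k+1)}$ is the midpoint of $x_t^{(k)}$ and $x^{(k)}_{t-2^k}$. By (5),

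$$\Big\|J^{k+1}_t-\frac{J_t^k+J^k_{t-2^k}}2\Big\|\le L\|x_t^{(k)}-x^{(k)}_{t-2^k}\|\le Lh\sum_{j=1}^{2^k}\|v^{(k)}_{t-j}\|.$$

Both $J^k$ and $v^{(k)}$ vanish for $t<-1$, so delaying them does not increase $\|\cdot\|_*$. Therefore

$$\|J^{k+1}\|_*\le\|J^k\|_*+Lh2^k\|v^{(k)}\|_*.$$

We have $J^0=0$. Suppose that $k<K$ and $\|J^j\|_*\le Q$ for all $j\le k$. Then (10) gives

$$\|J^{k+1}\|_*\le4\sqrt2\,Lh\sqrt m\sum_{j\le k}2^{j/2}\,Q\le\frac{4\sqrt2}{\sqrt2-1}\,Lhm\,Q\le Q.$$

Hence $\|J^K\|_*\le Q$, and (10) yields $\|\nabla f(x^{(K)})\|_*\le4Q$. The output is uniform over at least $n/2$ of the points $x_t^{(K)}$, so $\mathbb E\|\nabla f(z)\|^2\le32Q^2/n$. Finally, $1/m\le4/n+28hL$. ∎

### A.6 Proof of Lemma A.5

Let $y_k=G^k(y)$, $g_k=\nabla f(y_k)$ and $D_k=\|y_k-w\|^2$. Put $\mu=\min_{0\le k\le n}\|g_k\|^2$ and $\varepsilon=\delta(f(y)+f(w))$. Smoothness gives $f(y_{k+1})\le f(y_k)-\frac\gamma2\|g_k\|^2$, so $\delta f(y_k)\le\varepsilon$ for all $k$.

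Inequality (7) with $x=y_{k+1}$ and $u=\gamma g_k$ gives

$$f(y_k)-f(y_{k+1})\ge\tfrac\gamma2(1-4\gamma\rho)\|g_k\|^2+\tfrac\gamma2\|g_{k+1}\|^2-\varepsilon\ge\gamma(1-2\gamma\rho)\mu-\varepsilon.$$

Combining this with admissibility at $w$, for $1\le k\le n$ we get

$$f(y_k)-f(w)-\varepsilon\ge(n-k)\gamma(1-2\gamma\rho)\mu-\|\nabla f(w)\|\sqrt{D_n}-\rho D_n-2n\varepsilon.$$

Let $a=1+2\gamma\rho$. Admissibility at $y_k$ and the descent inequality give

$$D_{k+1}\le aD_k-2\gamma\big(f(y_{k+1})-f(w)-\varepsilon\big).$$

Unroll this, using $1\le a^{n-k}\le a^n$. With $S=\theta a^n$, so that $2\rho S\le1/4$,

$$\begin{aligned}\theta^2(1-\tfrac1n)(1-2\gamma\rho)\mu&\le a^nD_0+2S\|\nabla f(w)\|\sqrt{D_n}-(1-2\rho S)D_n+4nS\varepsilon\\&\le a^nD_0+\frac{S^2}{1-2\rho S}\|\nabla f(w)\|^2+4nS\varepsilon.\end{aligned}$$

Finally, (8) with $x=y_k$ and $u=-\gamma g_k$ gives $\|g_{k+1}\|^2\le(1+10\gamma\rho)\|g_k\|^2+4\varepsilon/\gamma$. Hence $\|g_n\|^2\le e^{10\theta\rho}(\mu+4n\varepsilon/\gamma)$. Substituting the bound on $\mu$ proves the lemma. ∎

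### A.7 Proof of Theorem 4.1

**Part (a).** Use the pair $(\rho_{4R^2},1/(4R^2))$, and let $\beta$ be as in Lemma A.3. Put $A=e^{30\tau\rho_R}$. Since $\tau L_h\le1/30$, we have $A\le eR$. Lemmas A.2 and A.3 give

$$\begin{aligned}\beta^2&\lesssim AL_h^2\Big(\tau^2\bar\zeta^2+\frac\tau{R^2}\big(\mathcal F+\tau R\beta^2+R^2\gamma\sigma^2\big)\Big)\\&\lesssim AL_h^2\tau^2\bar\zeta^2+(\tau L_h)^2\Big(\frac{\mathcal F}{\tau R}+\beta^2\Big).\end{aligned}$$

For small $c$, the term $\beta^2$ on the right can be absorbed. Thus $\beta^2\lesssim AL_h^2\tau^2\bar\zeta^2+\mathcal F/(\tau R)$. Apply Lemma A.4 with $h=\gamma$, $n=T$ and $s^2=\sigma^2/N$.

**Part (b).** Let $\beta^2=\max_{r,k}\mathbb E\|b^{r,k}\|^2$. Lemma A.2 with the pair $(L_g,0)$ gives $\beta\lesssim L_h\tau\bar\zeta$. With $h=\eta\tau$, the server models satisfy $\bar x^{r+1}=\bar x^r-h(\nabla f(\bar x^r)+b_r+\xi_r)$, where

$$b_r=\frac1I\sum_{k<I}\big(b^{r,k}+\nabla f(\hat x^{r,k})-\nabla f(\bar x^r)\big),\qquad\xi_r=\frac1I\sum_{k<I}\xi^{r,k}.$$

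The $\xi_r$ are martingale differences with second moment at most $s^2=\sigma^2/(NI)$. Define

$$a_r^2=\mathbb E\|\nabla f(\bar x^r)\|^2,\qquad U_r^2=\max_{k<I}\mathbb E\|\hat x^{r,k}-\bar x^r\|^2,\qquad\omega=\beta+\tau L_gs.$$

Minkowski's inequality gives $U_r\le\tau(a_r+L_gU_r+\beta+s)$. Since $\tau L_g\le1/4$, it follows that $\beta+L_gU_r\le\frac43(\tau L_ga_r+\omega)$. Therefore

$$\mathbb E\|b_r\|^2\le4(\tau L_g)^2a_r^2+4\omega^2. \tag{11}$$

Smoothness and $hL_g\le1/2$ give

$$\mathbb Ef(\bar x^{r+1})\le\mathbb Ef(\bar x^r)-\tfrac h2a_r^2+\tfrac h2\mathbb E\|b_r\|^2+\tfrac h2s^2.$$

Summing and using (11) yields $\frac1R\sum_ra_r^2\lesssim\mathcal F/(hR)+\omega^2+s^2$. Substituting back into (11), and using $\tau L_gs\le\omega$, gives $\frac1R\sum_r\mathbb E\|b_r\|^2\lesssim\mathcal F/(hR)+\omega^2$. Apply Lemma A.4 with $n=R$. ∎

### A.8 Proof of Corollary 4.2 and Proposition 5.3

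Let $\gamma_0=\sqrt{N\mathcal F/(L\sigma^2T)}$. In Theorem 4.1(a) take

$$\gamma=\min\Big\{\frac c{L_g},\ \frac c{IL_h},\ \frac{\mathcal F}{30T\mathcal H},\ \gamma_0\Big\}.$$

If $\mathcal D=0$, the last term of that bound vanishes. Otherwise $30\tau\rho_R\le\log(1+p)$, and the last term is at most

$$(1+p)\frac{\mathcal D^3}{\mathcal H^2}=(1+p)\Big(\frac{\log(1+p)}p\Big)^3\mathcal H\le\mathcal H,$$

because $\log(1+p)\le p/\sqrt{1+p}$. This gives $\mathcal E$ with the second entry of its minimum.

For the first entry, use Theorem 4.1(b) with $\gamma\eta=\min\{1/(2IL_g),\gamma_0\}$. Take $\gamma\le1/(4IL_g)$ so small that the last two terms are at most $L_g\mathcal F/R$. Finally, $\|\nabla f(\bar x^0)\|^2\le2L_g\mathcal F$. This proves the corollary.

For Proposition 5.3, let $\gamma\le1/(4L_g)$. The map $G$ is the gradient of the convex function $\phi=\frac12\|\cdot\|^2-\gamma f$, and $\frac{1+\gamma\rho_w}2\|\cdot\|^2-\phi$ is also convex. So $G$ is $(1+\gamma\rho_w)$-Lipschitz, and (8) holds with $(\rho,\delta)=(\rho_w,0)$. The proof of Lemma A.2 uses admissibility only through (8). Hence $\mathbb E\|b^t\|^2\lesssim L_h^2\tau^2\bar\zeta^2$ when $\tau\rho_w\le1$. Apply Lemma A.4 with $\eta=1$ and $\gamma=\min\{\frac1{4L_g},\frac1{I\rho_w},\frac{\mathcal F}{T\mathcal D},\gamma_0\}$. ∎

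### A.9 Proof of Theorem 4.3

Use $(\rho,\delta)=(\rho_{T^2},T^{-2})$. Then $\tau\rho\le2\tau\rho_T\le1/10$. Put

$$\beta^2=\max_{t<T}\mathbb E\|b^t\|^2,\qquad Q=\frac{\mathcal F}{\gamma T}+\beta^2+\frac{\gamma L_g\sigma^2}N,\qquad\Lambda=\log(e+\tau L_g)\le I.$$

**The virtual models.** Smoothness gives

$$\mathbb Ef(\hat x^{t+1})\le\mathbb Ef(\hat x^t)-\frac\gamma2\mathbb E\|\nabla f(\hat x^t)\|^2+\frac\gamma2\beta^2+\frac{\gamma^2L_g\sigma^2}{2N}.$$

Hence

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat x^t)\|^2\le2Q,\qquad\delta\,\mathbb Ef(G^n(\hat x^t))\le\frac{\gamma Q}T\quad(n\ge0). \tag{12}$$

Lemma A.2 now gives $\beta^2\lesssim L_h^2\tau^2\bar\zeta^2+c^2Q/I$. For small $c$, it follows that $Q+\Lambda\beta^2$ is at most a constant times the bound claimed in the theorem.

Fix a round $r$. Write $x_k=\hat x^{r,k}$ and $\Gamma=\frac1I\sum_{k<I}\mathbb E\|\nabla f(x_k)\|^2$. By (12), it suffices to prove

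$$\mathbb E\|\nabla f(x_I)\|^2\lesssim\Gamma+Q+\Lambda\beta^2. \tag{13}$$

Choose $k_*<I$ with $\mathbb E\|\nabla f(x_{k_*})\|^2\le\Gamma$. Summing the updates gives, for $0\le k\le I$,

$$\mathbb E\|x_k-x_{k_*}\|^2\lesssim\tau^2\big(\Gamma+\beta^2+\sigma^2/(NI)\big). \tag{14}$$

Let $n_0=\lceil1/(\gamma L_g)\rceil$, so that $\gamma n_0L_g\le2$. If $I<2n_0$, then $\tau L_g<4$, and (13) follows from (14) and smoothness.

**Long rounds.** Otherwise, let $n_j=2^jn_0$, and let $J$ be the largest index with $2n_J\le I$. Then $J\lesssim\Lambda$ and $n_J>I/4$. Iterating (9) and using (12) gives, for $k+n\le I$,

$$\mathbb E\|x_{k+n}-G^n(x_k)\|^2\lesssim(\gamma n)^2\Big(\beta^2+\frac{\sigma^2}{Nn}+\frac Q{nT}\Big). \tag{15}$$

Set $w_j=G^{n_j}(x_{I-2n_j})$ and $a_j=\mathbb E\|\nabla f(w_j)\|^2$. Lemma A.5 with $(y,w,n)=(x_{I-2n_J},x_{k_*},n_J)$, together with (12) and (14), gives $a_J\lesssim\Gamma+Q$.

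For $1\le j\le J$, apply Lemma A.5 with $(y,w,n)=(x_{I-n_j},w_j,n_{j-1})$. By (12) and (15),

$$a_{j-1}\le\Big(1+C\gamma n_j\rho+\frac C{n_j}\Big)a_j+C\Big(\beta^2+\frac{\sigma^2}{Nn_j}+\frac{n_jQ}T\Big).$$

We have $\sum_jn_j\le I$ and $\sum_j1/n_j\le2\gamma L_g$. So the product of the multipliers is bounded by an absolute constant, and $a_0\lesssim\Gamma+Q+\Lambda\beta^2$.

Finally, $\|\nabla f(G^{n_0}(w_0))\|\le(1+\gamma L_g)^{n_0}\|\nabla f(w_0)\|\le e^2\|\nabla f(w_0)\|$. Inequality (15) with $n=2n_0$ gives $L_g^2\,\mathbb E\|x_I-G^{n_0}(w_0)\|^2\lesssim Q$. This proves (13). ∎

### A.10 Proof of Theorem 4.4

The hypotheses give $\bar\zeta^2\le2\zeta^2$ and $\mathcal H\ge\mathcal D\ge L_h\mathcal F/R$. Put $H=\min\{L_g\mathcal F/R,\mathcal H\}$. It suffices to obtain each of

$$\sqrt{\frac{L_h\mathcal F\sigma^2}{NT}},\qquad\frac{\sigma^2}{NT},\qquad\frac{L_g\mathcal F}T,\qquad H$$

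as a lower bound, capped at $L_g\mathcal F$. Different terms may use different problems. In Steps 1 and 2 all workers have $F_i=f$.

**Step 1: the noise terms.** Assume $\sigma>0$. Consider $f_\pm(x)=\frac{L_g}2(x\mp a)^2$, started at $0$, with $\mathcal N(0,\sigma^2)$ gradient noise. Choose $(L_ga)^2=\min\{L_g\mathcal F,\sigma^2/(4NT)\}$. The two laws of the $NT$ observations have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. For one of the two signs, $|f_\pm'(z)|\ge L_ga$ with probability at least $1/4$. This gives the second term.

For the first term we use Arjevani et al. (2023, Theorem 3). It states that, for $\epsilon\le c'\sqrt{\ell\mathcal F}$ with $c'$ absolute, any randomized algorithm needs $\Omega(\ell\mathcal F\sigma^2/\epsilon^4)$ queries to guarantee $\mathbb E\|\nabla f(z)\|\le\epsilon$. The guarantee is over $\ell$-smooth functions of arbitrary dimension with gap at most $\mathcal F$, and unbiased gradient oracles with variance at most $\sigma^2$.

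With $\ell=L_h$, these problems satisfy our assumptions. They give the lower bound $\min\{L_h\mathcal F,\sqrt{L_h\mathcal F\sigma^2/(NT)}\}$. If this minimum equals $L_h\mathcal F$, then the second term already dominates the first.

**Step 2: excluding learning rates.** From now on the gradients are exact. Take $f(x)=\lambda x^2/2$ with $\lambda\le L_g$, and $\bar x^0=\sqrt{2\mathcal F/\lambda}$. The server models form a geometric sequence with ratio $1-\eta P(\gamma\lambda)$, where $P(u)=1-(1-u)^I$. For $\eta=1$ the virtual models have ratio $1-\gamma\lambda$. We use two facts.

- If the ratio $q$ has $|q|\ge2$, then every window average has modulus at least $\bar x^0/2$. This is clear for $q\ge2$ or $m=1$. Otherwise it follows from $\frac{|q|^m-1}{m(|q|+1)}\ge\frac{|q|-1}2$.
- If the server ratio is at least $1-1/(2R)$, then all server models are at least $\bar x^0/2$. If also $\eta=1$ and $\gamma\lambda\le1$, so are all virtual models.

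In either situation the error is at least $\lambda\mathcal F/2$. Note that an error of order $L_g\mathcal F/R$ accounts for both remaining terms.

Suppose $u=\gamma L_g\ge3$. The first fact with $\lambda=L_g$ handles virtual outputs. It also handles server outputs when $\eta|P(u)|\ge3$. If $\eta|P(u)|<3$, take $\lambda=L_g/(18R)$. Then

$$|P(\gamma\lambda)|\le\gamma\lambda\sum_{j<I}(u-1)^j\le\frac{\gamma\lambda}{u-2}|P(u)|\le\frac{|P(u)|}{6R},$$

so the second fact gives error $\gtrsim L_g\mathcal F/R$.

Suppose now $\gamma L_g<3$. The second fact with $\lambda=\min\{L_g/3,1/(2\eta\tau R)\}$ gives error

$$\gtrsim\min\{L_g\mathcal F,\ \mathcal F/(\eta\tau R)\}. \tag{16}$$

This suffices if $\eta\tau L_g\le18$. If $\eta\tau L_g>18$ and $\eta\ge6$, take $\lambda=L_g/3$. Then $\eta P(\gamma\lambda)\ge\frac\eta2\min\{1,\tau\lambda\}\ge3$, and the first fact applies.

If $\eta<6$, then (16) gives the term $L_g\mathcal F/T$. It also gives the term $H$ when $\tau\le\tau_*:=K\mathcal F/(RH)$, where $K$ is an absolute constant fixed below. It remains to obtain $H$ when $\gamma L_g<3$ and $\tau>\tau_*$.

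**Step 3: a multi-scale problem.** Fix two smooth functions on $\mathbb R$:

- $\psi$ is even and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$.
- $\chi$ has compact support, $|\chi(y)|\le|y|$, and $\chi(y)=y$ on $[-1,1]$.

Let $K\ge1152$ be an upper bound on the norm of the Hessian of $\psi(x)\chi(y)$. Note that $K/L_g\le\tau_*\le K/L_h$. For a small absolute constant $\kappa>0$, chosen after $K$, set

$$\epsilon^2=\kappa H,\quad\lambda=\frac1{2\tau_*},\quad\mu=\frac{L_h}{2K}\le\lambda,\quad s=\frac\epsilon\mu,\quad a=\frac\epsilon\lambda\le s,\quad s_j=2^js.$$

Let $J=0$ if $p\le1$, and $J=\lceil\rho_R/(4L_h)\rceil$ otherwise. Define

$$V(x)=\frac{L_h}{12}\sum_{j=0}^{J-1}s_j^2e^{-x^2/(2s_j^2)},\qquad f(x,y)=V(x)+\frac\lambda2y^2-\mu s^2\psi(x/s)\chi(y/s).$$

Let $F_i=f-\varsigma_i\zeta x$. Here $\lfloor N/2\rfloor$ workers have $\varsigma_i=1$, equally many have $\varsigma_i=-1$, and any remaining worker has $\varsigma_i=0$.

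Assumptions 3.1 and 3.2 are immediate. The last term of $f$ is $(L_h/2)$-smooth. Also $|V''|\le L_hJ/12\le L_g/6$ and $\lambda\le L_g/(2K)$. So Assumption 3.3 holds.

For Assumption 3.4, let $r$ be the root mean square deviation of the $N$ points from their mean. We bound the norm of each contribution to the gradient discrepancy. The linear and quadratic terms contribute nothing. The last term of $f$ contributes at most $L_hr/2$. The $j$th summand of $V'$ is bounded by $\frac{L_h}{12}s_j$, and its second derivative is bounded by $\frac{L_h}{12}\cdot\frac2{s_j}$. Using the first bound when $s_j\le r$, and Taylor expansion about the mean otherwise, $V$ contributes at most

$$\frac{L_h}{12}\Big(\sum_{s_j\le r}2s_j+\sum_{s_j>r}\frac{r^2}{s_j}\Big)\le\frac{L_h}{12}(4r+2r)=\frac{L_hr}2.$$

So Assumption 3.4 holds.

We will start at a point $(0,y)$ with $y\in[0,a]$. Since $f\ge\frac\lambda2y^2-\epsilon|y|\ge-\epsilon^2/(2\lambda)$ everywhere, the initial gap is at most $V(0)+\epsilon^2/\lambda$. Here $\epsilon^2/\lambda=2\kappa K\mathcal F/R$. If $J=0$ then $V(0)=0$. Otherwise $4^J\le4\sqrt{eR}$ and $H\le2L_h\mathcal F\log(eR)/R$, so

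$$V(0)\le4^JK^2\kappa H/L_h\lesssim K^2\kappa\mathcal F.$$

The gap is therefore at most $\mathcal F$ for small $\kappa$.

**Step 4: the workers separate.** Start a round at $(0,y)$ with $y\in[0,a]$. Each worker's second coordinate follows

$$y_{k+1}=(1-\gamma\lambda)y_k+\gamma\lambda a\,\psi(x_k/s), \tag{17}$$

and it stays in $[0,a]$ because $\gamma\lambda\le1$. By symmetry, the averaged first coordinate stays at $0$.

Let $k_1=\lceil\tau_*/(2\gamma)\rceil$. Since $\gamma<3\tau_*/K$, we have $\tau_*/2\le\gamma k_1\le2\tau_*/3$. Hence $k_1\le2I/3$ and $\gamma\lambda k_1\le1/2$.

For a worker with $\varsigma_i=1$, the coordinate $x_k$ is nonnegative and increasing. While $x_k\le s$, it satisfies

$$x_{k+1}\ge(1+\gamma\nu)x_k+\gamma\zeta,\qquad\nu=L_hJ/24,$$

and $\gamma\nu\le1$. Suppose $x_{k_1}<s$. Then the AM–GM inequality gives

$$x_{k_1}\ge\gamma\zeta\sum_{k<k_1}(1+\gamma\nu)^k\ge\gamma k_1\zeta(1+\gamma\nu)^{(k_1-1)/2}\ge\tfrac13\tau_*\zeta e^{\nu\tau_*/8}.$$

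If $p>1$, then $\nu\ge\rho_R/96$ and $\rho_R\tau_*\ge K\log(1+p)$, so $e^{\nu\tau_*/8}\ge(1+p)^{3/2}$. If $p\le1$, then $e^{\nu\tau_*/8}=1\ge(1+p)^{3/2}/3$. In both cases, $\zeta\ge\bar\zeta/\sqrt2$ and (4) give

$$x_{k_1}\ge\frac{K\big((1+p)\mathcal D\big)^{3/2}}{9\sqrt2\,L_hH}\ge\frac{K\sqrt H}{13L_h}\ge s,$$

provided $\kappa\le26^{-2}$. This is a contradiction. Hence $|x_k|\ge s$ for all $k\ge k_1$ on every worker with $\varsigma_i\ne0$. The average $\bar\psi_k$ of $\psi(x_k/s)$ over workers is then at least $2/3$.

**Step 5: a fixed point with a large gradient.** The map from $y$ to the averaged second coordinate after $I$ steps is continuous and sends $[0,a]$ into itself. Let $y_*$ be a fixed point, and start FedAvg at $(0,y_*)$. The server model never moves, whatever the value of $\eta$.

Averaging (17) shows that $y_*/a$ is a weighted mean of $\bar\psi_0,\dots,\bar\psi_{I-1}$, with weights proportional to $(1-\gamma\lambda)^{I-1-k}$. These weights increase with $k$, so the indices $k\ge k_1$ carry at least one third of the total. Thus $y_*\ge2a/9$.

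During the first $k_1$ steps of a round, the averaged second coordinate is at least $(1-\gamma\lambda k_1)y_*\ge a/9$. Afterwards, each step takes a convex combination of it with a number that is at least $2a/3$. So every window average has the form $(0,y)$ with $y\in[a/9,a]$. At such a point $\partial_yf=\lambda y\ge\epsilon/9$, and therefore $\|\nabla f(z)\|^2\ge\kappa H/81$. ∎
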